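# Exact Coefficient Counts for Low Rank Neural Representations of Waves with Curved Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient count of Cho, Lee, Park, Rim and Welper is the least number of coefficients with which a low rank neural representation (LRNR) approximates a wave at a prescribed rate in the width. Only upper bounds for it have been available. We ask how the count depends on the rate, and we study this for the 1d advection equation with variable speed. For BV data that step functions approximate to second order, two-layer LRNRs with $n$ coefficients attain the rate $2-4/n$, and one solution shows this to be optimal for every $n\ge3$. For parabolic characteristics we determine the worst-case count over all depths and at every rate: it is three, four, five or infinite, with transitions at the rates $2/3$, $1$ and $2$. We also exhibit an analytic medium in which three layers and five coefficients reach a rate that two layers cannot reach with any number of coefficients. The lower bounds assume nothing about the size of the weights or the dynamics of the coefficients.

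## 1. Introduction

A hyperbolic equation carries the sharp features of its solution along characteristic curves. These curves are straight in a homogeneous medium and generally bend in a variable one. A neural representation of the wave must move the kinks of its neurons along with the features. If a few coefficients steer all the neurons at once, the geometry of the characteristics should limit its accuracy. This paper determines that limit in one spatial dimension.

**The LRNR coefficient count.** In a LRNR, each weight matrix and bias vector is a linear combination of a few fixed ones, and only the coefficients of these combinations depend on time. Cho, Lee, Park, Rim and Welper [1] defined the coefficient count $\mathscr C(\mathcal M;\alpha)$ of a solution manifold $\mathcal M$ as the least number of coefficients that gives the error $O(M^{-\alpha})$ at width $M$. They bounded it by $d+3$ for the constant-speed wave and advection equations. Using [2], they also bounded it by twelve for 1d entropy solutions at $\alpha=1/2$. Dhar, Rim and Yuan [3] gave further upper bounds. Lower bounds were left open in [1], where networks with more than two layers are singled out as the hard case.

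**The count as a function of the rate.** Each bound in [1] concerns one rate. We consider the whole function $\alpha\mapsto\mathscr C(\mathcal M;\alpha)$ and ask how much accuracy one more coefficient buys.

Suppose that step functions approximate a BV initial condition in $L^1$ at the rate $\beta\ge1$. Then two-layer LRNRs with $n\ge3$ coefficients attain the rate $\alpha$ given by
$$\frac1\alpha=\frac1\beta+\frac1{n-2}.\tag{1.1}$$
Our main result is that (1.1) cannot be improved when $n=3$, nor when $\beta>1$ and $n-2\ge\max\{\beta,\beta/(\beta-1)\}$ (Thm. 5.3). For $\beta=2$ this covers every $n$, and the worst-case two-layer count is exactly $\lceil 4/(2-\alpha)\rceil$. For general BV data in the $L^2$ norm, it has the order $1/(1-\alpha)$.

We then allow arbitrary depth and find the following worst-case counts (Thm. 5.4).

| | $\mathscr C=3$ | $\mathscr C=4$ | $\mathscr C=5$ | $\mathscr C=\infty$ |
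|---|---|---|---|---|
| constant speed, BV data | $\alpha\le\frac12$ | $\frac12<\alpha\le1$ | | $\alpha>1$ |
| parabolic characteristics, $\beta=2$ | $\alpha\le\frac23$ | $\frac23<\alpha\le1$ | $1<\alpha\le2$ | $\alpha>2$ |

For a positive analytic speed $c(x)$ and $1<\beta\le2$, the worst-case count at the rate $\beta$ is four if $cc'$ is a linear combination of $x$ and $c$, and five otherwise. For $c=e^{-x}$, two layers cannot reach this rate at all (Thm. 5.5). As a by-product, the count twelve for entropy solutions is replaced by its exact value, three (Thm. 3.2).

**Other related works.** The depth separation of [4] compares deep reduced networks with two-layer networks whose first layer is frozen, so its lower bound is a Kolmogorov width. Here the first layer moves. Zhang [5] found the sharp trade-off between latent dimension and network size on Hölder balls. There the depth may grow and the parameter tying is an arbitrary affine map, whereas a LRNR pays a coefficient for every layer.

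Our constructions start from the inverse-bias trick of [2]. Storing many profiles in one univariate function is an idea of [7], and composing the data with approximate characteristics follows [6]. We count sign patterns as in [8–11], and Lemma 4.3(a) is the standard argument of that kind. The set in Appendix A is a variant, lying on a Lipschitz graph, of the Cantor sets with small intersections with tubes in [12–14].

## 2. Low Rank Neural Representation

In this section we recall the definitions of [1], fix the class of problems, and describe the LRNRs with very few coefficients. Throughout, $\Omega=(0,1)$, $\sigma$ is the ReLU, $H$ is the Heaviside function, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$ with $p\in\{1,2\}$.

### 2.1. The architecture and the coefficient count

A LRNR of depth $L$ and rank $\mathbf r=(r^1_1,r^1_2;\dots;r^L_1,r^L_2)$ is a family of networks $h(x;\mathbf s)=\mathbf z^L$, where $\mathbf z^0=x$ and
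$$\mathbf z^\ell=\sigma\Big(\sum_{i=1}^{r^\ell_1}s^\ell_{1,i}\mathbf W^\ell_i\,\mathbf z^{\ell-1}+\sum_{i=1}^{r^\ell_2}s^\ell_{2,i}\mathbf b^\ell_i\Big),$$
with $\sigma$ omitted for $\ell=L$. It has $n=\|\mathbf r\|_1$ coefficients, and its width $M$ is the largest dimension of a layer.

Each fixed matrix $\mathbf W_i^\ell$ has rank at most one or is sparse. We take "sparse" to mean at most $C_{\rm sp}M$ nonzero entries, for an arbitrary fixed constant $C_{\rm sp}$. Our constructions use only rank-one matrices, so the results also hold when sparse matrices are excluded.

Let $\mathcal H_{\mathbf r,M}$ denote the set of these LRNRs, and put
$$\mathcal E_p(\mathcal M,h)=\sup_{u\in\mathcal M}\ \inf_{\mathbf s\in\mathbb R^n}\|u-h(\cdot\,;\mathbf s)\|_p .$$

**Definition 2.1** (Coefficient count [1]). The rank $\mathbf r$ *attains the rate* $\alpha>0$ if $\inf_{h\in\mathcal H_{\mathbf r,M}}\mathcal E_p(\mathcal M,h)\lesssim M^{-\alpha}$. The count $\mathscr C(\mathcal M;\alpha)$ is the least $\|\mathbf r\|_1$ among such ranks, and is $\infty$ if there is none.

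We write $\mathscr C_{\rm sh}$ for the same minimum restricted to $L=2$. The norm is that of $L^1$ unless stated otherwise.

### 2.2. The variable-speed advection equation

Consider
$$\partial_tu+c(x,t)\,\partial_xu=0\ \text{ in }\mathbb R\times(0,T),\qquad u(\cdot,0)=u_0,$$
with Lipschitz speed $c$. Let $X(t,y)$ be the characteristic starting at $y$, so that $u(X(t,y),t)=u_0(y)$. Let $\lambda\ge1$ be a common Lipschitz constant of the maps $X(t,\cdot)$ and their inverses. We write $\mathcal M=\mathcal M(u_0)=\{u(\cdot,t)\mid t\in[0,T]\}$.

Let $I=[\frac14,\frac12]$. We call the speed *admissible* if $X(t,I)\subset[\frac18,\frac78]$ for all $t$, and every derivative $\partial_t^jX$ exists and is bounded on $[0,T]\times I$.

For $\beta\ge1$, let $\mathcal U^\beta$ consist of the $u_0\in BV(\mathbb R)$ supported in $I$ that step functions with $K$ jumps approximate in $L^1$ with error $O(K^{-\beta})$. Replacing the step values by averages of $u_0$ gives approximations
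$$u_0^K=\sum_{j=1}^Ka_jH(\cdot-y_j),\quad y_j\in I,\quad \sum_j a_j=0,\quad\sum_j|a_j|\le|u_0|_{TV},\quad\|u_0-u_0^K\|_p\lesssim K^{-\beta}\tag{2.1}$$
with $p=1$. Any BV function has oscillation $O(1/K)$ on the open cells of a suitable partition into $K$ intervals. Hence $\mathcal U^1$ contains all BV data supported in $I$, and (2.1) also holds for $(\beta,p)=(1,2)$.

The solution with data $u_0^K$ is $\sum_ja_jH(x-X(t,y_j))$. Suppose we replace each step by a function with values in $[0,1]$ that agrees with it outside an interval of length $O(\Delta)$. By the triangle inequality, the distance of the result from $u(\cdot,t)$ is
$$O(K^{-\beta}+\Delta^{1/p}).\tag{2.2}$$

### 2.3. LRNRs with at most four coefficients

We say that a LRNR has *dilation type* if each member is, on $\Omega$, either affine or of the form $a\,g(\mu x)$ with $a\in\mathbb R$ and $\mu>0$. Here $g$ must belong to a fixed list of at most eight piecewise linear functions on $(0,\infty)$, each with at most $(C_{\rm sp}+3)M$ knots.

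**Lemma 2.2.** *If $n\le2$, every member of a LRNR is affine on $\Omega$. If $n\le3$, or if $n=4$ and $L\ne2$, the LRNR has dilation type.*

*Proof.* If some $r_1^\ell=0$, the members are constant. If no hidden layer has a bias, they are affine for $x>0$, because $\sigma$ is positively homogeneous. In all other cases $n\ge L+1\ge3$, and the ranks left to consider are
$$(1,1;1,0),\qquad(1,0;1,1;1,0),\qquad(1,1;1,0;1,0).$$
A member with a vanishing coefficient is affine. By homogeneity, any other member equals $a\,g(\mu x)$, where $g$ is obtained by replacing the hidden coefficients by their signs and the output coefficient by one. There are at most eight such $g$.

For the first two ranks, $g$ has at most $M$ knots in $(0,\infty)$. For the third, the first layer creates at most $M$ knots, and a second-layer neuron with $m$ inputs adds at most $m+1$. A sparse matrix therefore adds at most $(C_{\rm sp}+1)M$ knots. A rank-one matrix adds at most $M+1$, since all preactivations are then multiples of one function. ∎

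## 3. Upper bounds on LRNR coefficient counts

### 3.1. The advection equation

With $k$ bias coefficients, a neuron can follow a Taylor polynomial of degree $k-1$ of a characteristic. We use separate neurons in each of $N$ time windows. Switching between the windows turns out to need no further coefficient.

**Theorem 3.1** (Two-layer approximation). *Let $c$ be admissible, $u_0\in\mathcal U^\beta$ and $k\ge1$. Let $p=1$, or let $(\beta,p)=(1,2)$.*

*(a) The rank $(1,k;1,0)$ attains the rate $(1/\beta+p/k)^{-1}$ in $L^p$.*

*(b) It attains the rate $\beta$ if the functions $X(\cdot,y)$, $y\in I$, span a space of dimension at most $k$.*

*Proof.* For $m=0,\dots,N-1$, parametrize the $m$-th window by $t=(m+\tau-1)T/N$ with $\tau\in[1,2]$. Let $\pi_{mj}(\tau)=\sum_{i<k}\pi_{mji}\tau^i$ be the Taylor polynomial of $X(t,y_j)$ at $\tau=1$, and put $\rho=N^{-k}$. Take $N>16$ so large that $\pi_{mj}([0,2])\subset[\frac1{16},\frac{15}{16}]$. The function
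$$g_m(x,\tau)=\sum_{j=1}^K\frac{a_j}\rho\Big[\sigma\big(x-\pi_{mj}(\tau)\big)-\sigma\big(x-\pi_{mj}(\tau)-\rho\big)\Big]$$
is bounded by $|u_0|_{TV}$ and vanishes for $x\notin[\frac1{16},1]$. By (2.2), it approximates $u$ in the $m$-th window with error $O(K^{-\beta}+N^{-k/p})$.

Suppose $k\ge2$. For $\iota\in\{0,1\}$, take the neurons $\sigma(x-\xi_{mj\iota})$ with output weights $(-1)^\iota a_j/\rho$, where
$$\xi_{mj\iota}=(\pi_{mj0}+\iota\rho)(s_0-16m\,s_1)+\sum_{i=1}^{k-1}\pi_{mji}s_i .$$
This is linear in the bias coefficients $(s_0,\dots,s_{k-1})$. In window $m'$ set these equal to $(1+16m'\tau,\tau,\dots,\tau^{k-1})$. Then
$$\xi_{mj\iota}=\pi_{mj}(\tau)+\iota\rho+16(m'-m)\tau\,(\pi_{mj0}+\iota\rho).$$
For $m<m'$ this exceeds one, so those neurons vanish on $\Omega$. For each $m>m'$ it is nonpositive, so those neurons contribute $(1+16(m'-m)\tau)\sum_ja_j=0$. The output is therefore exactly $g_{m'}$.

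If $k=1$, then $g_m$ does not depend on $\tau$. Put
$$G(z)=\sum_mg_m(\Lambda^{-m}z)\tag{3.1}$$
with $\Lambda=N$. The functions $G(sx)$ belong to a LRNR of rank $(1,1;1,0)$. In $G(\Lambda^{m'}x)$, the terms with $m>m'$ vanish on $\Omega$. Those with $m<m'$ have disjoint supports in $(0,1/\Lambda]$ and add an error $O(N^{-1/p})$.

In both cases the width is $2KN$. Choosing $K\sim\varepsilon^{-1/\beta}$ and $N\sim\varepsilon^{-p/k}$ gives the error $O(\varepsilon)$. This proves (a).

For (b), use a basis of the span as bias coefficients, and put $\rho(t)=K^{-2\beta}X(t,\frac14)$. Take the neurons $\sigma(x-X(t,y_j)-\iota\rho(t))$, the output weights $(-1)^\iota a_j$, and the output coefficient $1/\rho(t)$. The width is $2K$, and (2.2) gives the error $O(K^{-\beta})$. ∎

### 3.2. The 1d scalar conservation laws

**Theorem 3.2** (Entropy solutions). *Let $u$ be the entropy solution of $\partial_tu+\partial_xF(u)=0$, where $F$ is smooth, $F''>0$, and $0\ne u_0\in BV$. Suppose $u(\cdot,t)$ has compact support in $\Omega$ for $t\in[0,T]$. Then $\mathscr C(\mathcal M;\alpha)=3$ for $0<\alpha\le\frac12$.*

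*Proof.* The solution has uniformly bounded variation and is Lipschitz in time with values in $L^1$ [17]. So each $u(\cdot,t)$ is within $O(1/N)$ of one of $N$ continuous piecewise linear functions $g_m$, each with $O(N)$ knots and compact support in $\Omega$. Form (3.1), which has width $O(N^2)$. As $\Lambda\to\infty$, we have $G(\Lambda^m\cdot)\to g_m$ in $L^1(\Omega)$. Hence three coefficients attain the rate $\frac12$. Two do not suffice by Lemma 2.2, since $u_0$ is not affine. ∎

The coefficient used in (3.1) is exponentially large, whereas the twelve coefficients of [1, 2] are affine in time. For $k\ge2$, all parameters in the proof of Thm. 3.1(a) are polynomially bounded in the width.

## 4. Lower bounds on LRNR coefficient counts

### 4.1. Motivation

A network resolves a jump only if it has a knot nearby. Indeed, by scaling, every affine function $f$ satisfies
$$\int_{-r}^r|aH-f|^p\,dx\gtrsim|a|^pr.\tag{4.1}$$
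Thus $K$ fronts observed at $J$ times demand $JK$ well-placed knots. A two-layer LRNR could supply them with far fewer than $JK$ neurons in two ways. A neuron could stay on one front for many of the times, or it could be passed among many fronts.

We must exclude both, although the coefficients are chosen after the data and may vary arbitrarily in time. We do so by drawing $K\gg J$ fronts at random. The coefficients at the $J$ times are only $O(J)$ real numbers, which is too few to adapt to so many independent fronts.

We use two facts from real algebraic geometry.

- **(F1)** Any $m$ polynomials of degree at most $D$ in $v$ real variables take at most $(CDm)^v$ sign patterns in $\{-,0,+\}^m$, with $C$ absolute [8, 9].
- **(F2)** A fixed first-order formula over the reals is equivalent to a fixed Boolean combination of polynomial sign conditions in its free variables (Tarski–Seidenberg, see [16]).

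The speed is admissible throughout this section.

### 4.2. Two-layer LRNRs

Consider a two-layer LRNR with at most $k+2$ coefficients. Unless all its members are affine on $\Omega$, we have $r_1^1,r_2^1\ge1$ and $r_1^1+r_2^1\le k+1$. After appending zero bias vectors, the sum equals $k+1$. We call $(r_1^1,r_2^1)$ the *splitting*.

A neuron is then a vector $\mathbf p=(\mathbf p_1,\mathbf p_2)\in\mathbb R^{r_1^1}\times\mathbb R^{r_2^1}$. Given first-layer coefficients $\mathbf s=(\mathbf s_1,\mathbf s_2)$, its knot is
$$\xi(\mathbf p,\mathbf s)=-\frac{\mathbf p_2\cdot\mathbf s_2}{\mathbf p_1\cdot\mathbf s_1}.$$
If the denominator vanishes there is no knot, and any condition on $\xi$ counts as false.

**Definition 4.1** (Evasive flow). Let $k\ge2$ and $\theta>0$. The flow $X$ is *$(k,\theta)$-evasive* if some probability measure $\nu$, compactly supported in the interior of $I$, has the following properties.

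- **(E1)** For each $\eta\in(0,1)$, intervals of length $\delta$ have measure $\lesssim_\eta\delta^{1-\eta}$.
- **(E2)** For small $\delta$ there is a measurable $\Psi_\delta$ on $[0,T]^{k+1}$ with $\int\Psi_\delta\lesssim\delta^\theta$, such that for all splittings, times $t_0,\dots,t_k$, and coefficients $\mathbf s^0,\dots,\mathbf s^k$,
$$\nu\big\{y:\ \text{some }\mathbf p\text{ has }|\xi(\mathbf p,\mathbf s^i)-X(t_i,y)|\le\delta\text{ for }i=0,\dots,k\big\}\le\Psi_\delta(t_0,\dots,t_k).$$

For $0<\kappa<1$ and $K=\lfloor\delta^{-\kappa}\rfloor$, a *comb* is a function $v=K^{-1}\sum_j1_{[y_j,y_j+\delta]}$ with at most $K$ terms and support in $I$. It satisfies $|v|_{TV}\le2$ and $\|v\|_p\le\delta^{1/p}$.

**Lemma 4.2.** *Let the flow be $(k,\theta)$-evasive, and let $0<\zeta<\min\{\theta/k,\kappa,1-\kappa\}$. There is $\varepsilon_0>0$ such that, for each small $\delta$, some comb $v$ has the following property. For every step function $w$ with at most $K/10$ jumps, and every two-layer LRNR $h$ with at most $k+2$ coefficients and width $M\le\varepsilon_0\delta^{-\kappa-\zeta}$,*
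$$\mathcal E_p(\mathcal M(w+v),h)\ge\varepsilon_0\,\delta^{\kappa+(1-\kappa)/p},\qquad p=1,2.$$

*Proof.* Put $J=\lfloor\delta^{-\zeta}\rfloor$ and $\eta=(1-\kappa-\zeta)/2$. Fix an integer $q>(k+1)/\eta$. Constants may depend on $q$, and limits refer to $\delta\to0$.

*Step 1: the times.* For independent uniform times $t_1,\dots,t_J$, the sum below has expectation $O(J^{k+1}\delta^\theta)$. Since $k\zeta<\theta$, we can fix times such that
$$\sum_{i_0,\dots,i_k\text{ distinct}}\Psi_{3\delta}(t_{i_0},\dots,t_{i_k})=o(J).\tag{4.2}$$

*Step 2: the coefficients fall into few classes.* Fix a splitting, and let $\mathbf S=(\mathbf s^1,\dots,\mathbf s^J)\in\mathbb R^{(k+1)J}$. Consider lists of at most $q$ pairs $(i,x)$, with $1\le i\le J$ and $x\in\delta\mathbb Z\cap[0,1]$. Call a list *realizable* if a single $\mathbf p$ satisfies $|\xi(\mathbf p,\mathbf s^i)-x|\le2\delta$ for all its pairs.

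There are $\delta^{-O(1)}$ lists. By (F2), the realizability of each is decided by the signs of $O(1)$ polynomials in $\mathbf S$ of bounded degree. Put two sequences $\mathbf S$ in the same class if they have the same realizable lists. By (F1) and $\zeta<\kappa$, the number of classes is at most
$$\exp\big(O(J\log(1/\delta))\big)=e^{o(K)}.\tag{4.3}$$

Now draw $y_1,\dots,y_K$ independently from $\nu$, and let $x_{ij}$ be $X(t_i,y_j)$ rounded down to $\delta\mathbb Z$. Say that $\mathbf p$ *meets* $(i,j)$ if $|\xi(\mathbf p,\mathbf s^i)-x_{ij}|\le2\delta$. In Steps 3 and 4, $\mathbf S$ is fixed, and the events considered depend only on its class.

*Step 3: a neuron rarely stays on a front.* Call $(i,j)$ *tracked* if some $\mathbf p$ meets $(i,j)$ and also meets $(i',j)$ for $k$ other indices $i'$. Let $Z_j\in[0,1]$ be the fraction of indices $i$ for which $(i,j)$ is tracked. The $Z_j$ are independent, and $\mathbb EZ_j=o(1)$ by (E2) and (4.2). By Hoeffding's inequality, at most $JK/10$ pairs are tracked, except with probability at most $e^{-K/200}$.

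*Step 4: a neuron rarely serves many fronts.* Call a set of $q$ fronts $\{j_1,\dots,j_q\}$ *shared* if some $\mathbf p$ meets $(i_1,j_1),\dots,(i_q,j_q)$ for some indices $i_1,\dots,i_q$, not necessarily distinct.

Fix these indices. There are at most five grid points within $2\delta$ of each knot $\xi(\mathbf p,\mathbf s^{i_l})$. They are determined by the signs of the linear forms
$$\mathbf p_1\cdot\mathbf s_1^{i_l},\qquad x\,\mathbf p_1\cdot\mathbf s_1^{i_l}+\mathbf p_2\cdot\mathbf s_2^{i_l}\quad(x\in\delta\mathbb Z\cap[-1,2])$$
in $\mathbf p\in\mathbb R^{k+1}$. By (F1), only $O(\delta^{-k-1})$ lists with these indices are realizable. By (E1) and independence, $(x_{i_1j_1},\dots,x_{i_qj_q})$ takes any given value with probability $O(\delta^{(1-\eta)q})$. The expected number of shared sets is therefore
$$\lesssim(JK\delta^{1-\eta})^q\,\delta^{-k-1}\le\delta^{\eta q-k-1},$$
so it is less than $1/e$ for small $\delta$.

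Disjoint sets are shared independently. Hence $m=\lceil K/(10q)\rceil$ pairwise disjoint shared sets exist with probability at most $e^{-m}$. Outside this event, the union of a maximal disjoint family contains at most $K/10$ fronts and intersects every shared set.

*Step 5: the comb.* Call $j$ *crowded* if another $y_{j'}$ lies within $2\delta$ of $y_j$. This has probability $O(K\delta^{1-\eta})=o(1)$. By Markov's inequality, at most $K/10$ fronts are crowded with probability $1-o(1)$.

By (4.3), we can take a union bound over all classes and splittings. So there are points $y_j$ with at most $K/10$ crowded fronts, for which the conclusions of Steps 3 and 4 hold for every $\mathbf S$. Let $v$ be the corresponding comb.

*Step 6: the error.* Let $h$ have width $M\le JK/(10kq)$. Choose any coefficient vectors for the times $t_i$, and let $\mathbf S$ collect their first-layer parts. (If all members of $h$ are affine, take any $\mathbf S$ and regard $h$ as having no neurons.) Discard the tracked pairs, and all pairs $(i,j)$ whose front $j$

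- is crowded,
- belongs to the union in Step 4, or
- is not crowded but has a jump of $w$ in $(y_j-\delta,y_j+\delta)$.

These intervals are disjoint for uncrowded fronts, so the last group contains at most $K/10$ fronts. At least $6JK/10$ pairs remain.

A neuron meets remaining pairs on fewer than $q$ fronts, and at most $k$ remaining pairs on each front. The $M$ neurons together therefore meet at most $JK/10$ of them. Hence, for some $i$, at least $K/2$ remaining pairs $(i,j)$ are met by no neuron.

For these pairs, consider the open intervals of radius $\delta/\lambda$ around $X(t_i,y_j)$. They are disjoint. On each of them the network is affine, while the solution is a single step of height $1/K$ located at the center. By (4.1), the $p$-th power of the error at time $t_i$ is $\gtrsim K^{1-p}\delta$. The coefficient vectors were arbitrary, so the lemma follows. ∎

### 4.3. LRNRs of arbitrary depth

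The next lemma makes individual snapshots hard to approximate.

**Lemma 4.3.** *Fix $0<\kappa<1$, $n\in\mathbb N$, and a step function $w$. For each small $\delta$ there is a comb $v$ with the following properties.*

*(a) Every member of every LRNR with at most $n$ coefficients and width $M\le K/\log^2K$ has $L^1$ distance at least $\delta/8$ from $w+v$.*

*(b) Every piecewise linear function with at most $K/8$ knots in $[\frac1{16},1]$ has $L^1$ distance at least $\varepsilon_1\delta$ from each element of $\mathcal M(w+v)$. Here $\varepsilon_1>0$ depends only on $\lambda$.*

*Proof.* Since $K\delta\to0$, we can place points $y_1,\dots,y_K$ with spacing $3\delta$ in the middle of a subinterval of $I$ on which $w$ equals a constant $\bar w$. To a network $f$ as in (a) and a number $z\in(0,\delta)$, assign the set
$$E(f,z)=\{j:f(y_j+z)>\bar w+1/(2K)\}.$$

We count these sets. Nonconstant networks have $L\le n$, and there are $M^{O(M)}$ choices of rank and sparsity patterns. For each choice, $(f,z)$ is described by $O(M)$ real variables. Once the signs in the earlier layers are fixed at the $K$ points, the at most $KM$ preactivations of the next layer are polynomials of bounded degree in these variables. Applying (F1) layer by layer leaves at most $\exp(O(M\log K))=e^{o(K)}$ sets.

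A Hamming ball of radius $K/4$ contains at most $2^Ke^{-K/8}$ sets. So some $E\subset\{1,\dots,K\}$ differs in at least $K/4$ elements from every $E(f,z)$ and from the empty set. Let $v$ be the comb with the points $y_j$, $j\in E$. For every $z$,
$$\sum_j|w+v-f|(y_j+z)\ge\frac K4\cdot\frac1{2K},$$
and integration in $z$ gives (a).

In (b), at least $K/8$ of the disjoint intervals of radius $\delta/\lambda$ around $X(t,y_j)$, $j\in E$, contain no knot. Apply (4.1) on each of them. ∎

A LRNR of dilation type has to store its snapshots separately. To prove this we use
$$Q(f)=\int|f|\,dx\int x^2|f|\,dx\Big/\Big(\int x|f|\,dx\Big)^2,$$
which is unchanged when $f$ is replaced by $af(\mu\,\cdot)$ with $a\neq0$ and $\mu>0$.

**Lemma 4.4.** *Let $0\ne u_0\in\mathcal U^1$, and suppose $Q(u(\cdot,t))$ is not constant in $t$. Let $h$ have dilation type and width $M$, with $\mathcal E_1(\mathcal M,h)<\varepsilon$. If $\varepsilon$ is small, some $u(\cdot,t)$ is within $\varepsilon$ of a piecewise linear function with $O(M\varepsilon)$ knots in $[\frac1{16},1]$.*

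*Proof.* The set $\mathcal M$ is a compact curve in $L^1$ that contains no affine function, and $Q$ is Lipschitz near it. So, for small $\varepsilon$, each $u(\cdot,t)$ is within $\varepsilon$ of some $a_tg_t(\mu_t\,\cdot)$ with $a_t\ne0$.

Suppose $g_t=g_{t'}$ and $\mu=\mu_t/\mu_{t'}\in[\frac78,\frac87]$. By symmetry, assume $|a_t|\le|a_{t'}|$. Both $u(\cdot,t)$ and $(a_t/a_{t'})u(\mu\,\cdot,t')$ are supported in $(0,\min\{1,1/\mu\}]$. On this interval they are within $\varepsilon$ and $2\varepsilon$, respectively, of $a_tg_t(\mu_t\,\cdot)$. Hence
$$|Q(u(\cdot,t))-Q(u(\cdot,t'))|\le C\varepsilon .$$

By continuity, there are $\gtrsim1/\varepsilon$ times whose values of $Q$ are more than $C\varepsilon$ apart. At least one eighth of them use the same $g$, and their factors $\mu_t$ are separated by ratios greater than $8/7$. The corresponding intervals $[\mu_t/16,\mu_t]$ thus have bounded overlap. One of them contains only $O(M\varepsilon)$ knots of $g$. ∎

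### 4.4. One initial condition for all widths

**Proposition 4.5.** *Let $\beta\ge1$, and suppose $X(t,y')/X(t,y)$ is not constant in $t$ for some $y<y'$ in $I$. There is $u_0\in\mathcal U^\beta$ with the following properties.*

*(a) No rank attains a rate greater than $\beta$.*

*(b) No rank with $n\le3$, or with $n=4$ and $L\ne2$, attains a rate greater than $\beta/(\beta+1)$.*

*(c) Whenever the flow is $(k,\theta)$-evasive and a two-layer rank with $n\le k+2$ attains the rate $\alpha$ in $L^p$,*
$$\alpha\Big(\kappa+\min\Big\{\frac\theta k,\ \kappa,\ 1-\kappa\Big\}\Big)\le\kappa+\frac{1-\kappa}p\qquad\text{for }0<\kappa\le\frac1\beta.\tag{4.4}$$

*Proof.* Consider the parameters $(\kappa,n)$ of Lemma 4.3, and the parameters $(\kappa,k,\zeta)$ for which Lemma 4.2 applies, with $\kappa<1/\beta$ and $\kappa,\zeta$ rational. Arrange them in a sequence in which each occurs infinitely often.

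Start with $w_0=1_{[y,y']}$ and a small $\delta_0$. At stage $m$, apply the lemma belonging to the $m$-th parameters, with $w=2^mw_{m-1}$. Choose $\delta_m\le\delta_{m-1}^4$ so small that the numbers $K_m$ increase and $w_{m-1}$ has at most $K_m/10$ jumps. With the resulting comb $v_m$, put $w_m=w_{m-1}+2^{-m}v_m$. Let $u_0=\lim w_m$, which has bounded variation.

The function $w_m$ has at most $3K_m$ jumps. For $3K_{m-1}\le K<3K_m$,
$$\|u_0-w_{m-1}\|_1\le2\delta_m\le2K_m^{-\beta}\lesssim K^{-\beta},$$
so $u_0\in\mathcal U^\beta$. Next, $Q(1_{[x,x']})=1+\frac13\big(\frac{x'-x}{x'+x}\big)^2$ is strictly increasing in $x'/x>1$. Thus $Q$ is not constant on $\mathcal M(w_0)$, nor on $\mathcal M(u_0)$ if $\delta_0$ is small.

The solutions with data $u_0$ and $w_m$ differ by $O(\delta_m^2)$ in $L^p$. Also $2^{-m}=\delta_m^{o(1)}$, and the members of a LRNR are closed under scalar multiplication. So the lower bound of stage $m$, multiplied by $2^{-m-1}$, holds for $u_0$ when $m$ is large. Now fix the parameters and let $m\to\infty$ along the stages that use them.

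In (a), width $\delta_m^{-\kappa+o(1)}$ forces an error of at least $\delta_m^{1+o(1)}$. Hence $\alpha\kappa\le1$.

In (b), the LRNRs have dilation type by Lemma 2.2. Put $\varepsilon=2^{-m-2}\varepsilon_1\delta_m$. The rate $\alpha$ gives an error below $\varepsilon$ at a width $M\lesssim\varepsilon^{-1/\alpha}$. Lemmas 4.4 and 4.3(b) then give $M\varepsilon\gtrsim K_m$, so $1/\alpha\ge1+\kappa$.

In (c), Lemma 4.2 gives $\alpha(\kappa+\zeta)\le\kappa+(1-\kappa)/p$.

Passing to the limit in the rational parameters proves all three claims. ∎

## 5. Exact LRNR coefficient counts

It remains to find evasive flows. A neuron has only $k$ degrees of freedom up to scaling, so its knots at $k+1$ times must satisfy an equation.

**Lemma 5.1.** *For each $k$ there is $D$ such that, for every splitting and all $\mathbf s^0,\dots,\mathbf s^k$, some nonzero polynomial $P$ of degree at most $D$ vanishes at all the vectors $(\xi(\mathbf p,\mathbf s^0),\dots,\xi(\mathbf p,\mathbf s^k))$.*

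*Proof.* Let $P$ have degree at most $d$ in each variable. Substitute the knots and multiply by $\prod_i(\mathbf p_1\cdot\mathbf s_1^i)^d$. The result is a homogeneous polynomial of degree $(k+1)d$ in $\mathbf p$, and it depends linearly on $P$. This map goes from a space of dimension $(d+1)^{k+1}$ to one of dimension $\binom{(k+1)d+k}{k}=O(d^k)$. It has a nontrivial kernel for large $d$. ∎

### 5.1. Polynomial characteristics

**Lemma 5.2.** *Let $k\ge2$, and let $I'\subset I$ be an open interval. There are functions $\gamma_1,\dots,\gamma_k$ supported in $I'$, not all zero, with arbitrarily small sup norms and Lipschitz constants, such that every admissible flow with*
$$X(t,y)=y+\gamma_1(y)t+\dots+\gamma_k(y)t^k\qquad(y\in I')$$
*is $(k,\theta)$-evasive for all $\theta\in(0,1)$.*

*Proof.* Take $\Gamma(y)=(y,\gamma_1(y),\dots,\gamma_k(y))$ and $\nu$ from Lemma A.1, with $D$ as in Lemma 5.1. Applied to hyperplanes, (A.1) gives (E1) and shows that the $\gamma_i$ are not all zero.

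We have $(X(t_i,y))_{i=0}^k=V\Gamma(y)$, where $V$ is the Vandermonde matrix of the times. Suppose the times are distinct and $y$ belongs to the set in (E2). Then $V\Gamma(y)$ is within $\delta$ of the zero set $Z$ of the polynomial in Lemma 5.1. So $\Gamma(y)$ is within $\delta\|V^{-1}\|$ of $V^{-1}Z$, which is again a zero set of degree at most $D$.

By (A.1), we may take $\Psi_\delta=C(\delta\|V^{-1}\|)^\theta$, with $\Psi_\delta=1$ when two times coincide. Lagrange's interpolation formula gives
$$\|V^{-1}\|\lesssim\sum_i\prod_{j\ne i}|t_i-t_j|^{-1}.$$
The $\theta$-th power of the right side is integrable for $\theta<1$. ∎

**Theorem 5.3** (Sharp two-layer counts). *There is an admissible speed, with characteristics that are polynomials in $t$, such that for each $\beta\ge1$ some $u_0\in\mathcal U^\beta$ has the following properties.*

*(a) The best rate of two-layer LRNRs with $n$ coefficients is exactly (1.1) for $n=3$ and, if $\beta>1$, for all $n\ge2+\max\{\beta,\beta/(\beta-1)\}$.*

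*(b) If $\beta=2$, then*
$$\mathscr C_{\rm sh}(\mathcal M;\alpha)=\Big\lceil\frac4{2-\alpha}\Big\rceil\qquad\text{for }0<\alpha<2.$$

*(c) If $\beta=1$, then in the $L^2$ norm*
$$2+\frac1{2(1-\alpha)}\le\mathscr C_{\rm sh}(\mathcal M;\alpha)\le\Big\lceil\frac2{1-\alpha}\Big\rceil\qquad\text{for }0<\alpha<1.$$

*Proof.* Choose disjoint open intervals $I_k\subset I$ for $k\ge2$. On $I_k$ take functions $\gamma_{k,i}$ from Lemma 5.2, with sup norms and Lipschitz constants at most $16^{-k}$. Let $T=1$ and
$$X(t,y)=y+\sum_{k\ge2}\sum_{i=1}^k\gamma_{k,i}(y)t^i.\tag{5.1}$$
The sum has sup norm and Lipschitz constant in $y$ below $1/8$, and each of its time derivatives is bounded and Lipschitz. Hence $X(t,\cdot)$ is bi-Lipschitz, and $c(X(t,y),t)=\partial_tX(t,y)$ defines an admissible speed.

The flow is $(k,\theta)$-evasive for all $k\ge2$ and $\theta<1$. It fixes the point $\frac14$ and moves some other point of $I$, so Prop. 4.5 supplies $u_0$. Since $u_0$ is not affine, at least three coefficients are needed at any rate.

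Put $k=n-2$. The rate (1.1) is attained by Thm. 3.1(a). For $n=3$ it is optimal by Prop. 4.5(b). For the other $n$ in (a), take $p=1$ and $\kappa=1/\beta$ in (4.4), and let $\theta\to1$. The minimum tends to $1/k$, so $\alpha(1/\beta+1/k)\le1$. This proves (a).

For $\beta=2$, part (a) gives the best rate $2-4/n$ for every $n\ge3$. This proves (b).

For (c), Thm. 3.1(a) gives the rate $1-2/n$. Conversely, for $k\ge2$, take $p=2$ and $\kappa=1-1/k$ in (4.4) and let $\theta\to1$. This gives $\alpha\le1-1/(2k)$. For $k=1$ the same inequality follows from Prop. 4.5(b), since $\|\cdot\|_1\le\|\cdot\|_2$. ∎

We now remove the restriction on the depth.

**Theorem 5.4** (Exact counts at all depths).

*(a) For an admissible constant speed $c\ne0$ and $\beta\ge1$, every $u_0\in\mathcal U^\beta$ satisfies*
$$\mathscr C(\mathcal M;\alpha)\le\begin{cases}3,&0<\alpha\le\beta/(\beta+1),\\4,&\beta/(\beta+1)<\alpha\le\beta,\\ \infty,&\alpha>\beta.\end{cases}$$
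*For some $u_0$, equality holds for all $\alpha$.*

*(b) For an admissible speed whose characteristics are polynomials of degree at most two in $t$, every $u_0\in\mathcal U^2$ satisfies*
$$\mathscr C(\mathcal M;\alpha)\le\begin{cases}3,&0<\alpha\le2/3,\\4,&2/3<\alpha\le1,\\5,&1<\alpha\le2,\\ \infty,&\alpha>2.\end{cases}$$
*For some such speed and $u_0$, equality holds for all $\alpha$.*

*Proof.* The characteristics span a space of dimension at most two in (a), and at most three in (b). The upper bounds therefore follow from Thm. 3.1.

Equality in (a) follows from Lemma 2.2 and Prop. 4.5(a,b). For (b), keep only the terms with $k=2$ in (5.1), and take $u_0$ from Prop. 4.5 with $\beta=2$. Two coefficients attain no rate. Three coefficients, or four with $L\ne2$, attain at most $2/3$. Four coefficients with $L=2$ attain at most $1$, by (4.4) with $p=1$, $\kappa=\frac12$ and $\theta\to1$. No rank attains more than $2$. ∎

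### 5.2. Analytic stationary media

The speed in (5.1) is only Lipschitz in space. The fifth coefficient is also needed in analytic media, with explicit exceptions.

**Theorem 5.5** (Analytic speeds). *Let $c=c(x)$ be admissible, and real analytic and positive on $[0,1]$. Let either $1<\beta\le2$ and $p=1$, or $(\beta,p)=(1,2)$. Then the following hold in $L^p$.*

*(a) The maximum of $\mathscr C(\mathcal M(u_0);\beta)$ over $u_0\in\mathcal U^\beta$ is four if $cc'=Ax+Bc$ on $[0,1]$ for some constants $A,B$. Otherwise it is five.*

*(b) If $c=e^{-x}$ on $[0,1]$ and $T=\frac12$, some $u_0\in\mathcal U^\beta$ has $\mathscr C(\mathcal M;\beta)=5$ and $\mathscr C_{\rm sh}(\mathcal M;\beta)=\infty$.*

*Proof. Upper bounds.* Put $\Phi(x)=\exp\int_0^xdz/c(z)$, so that $\Phi(X(t,y))=e^t\Phi(y)$ for $y\in I$. A hidden layer of width $M$ represents a piecewise linear interpolant $\Phi_M$ of $\Phi$ with uniform error $O(M^{-2})$. With $K=\lfloor M/2\rfloor$ and $\rho=M^{-2}$, the functions
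$$\sum_{j=1}^K\frac{a_j}\rho\Big[\sigma\big(e^{-t}\Phi_M(x)-\Phi(y_j)\big)-\sigma\big(e^{-t}\Phi_M(x)-\Phi(y_j)-\rho\big)\Big]$$
belong to a LRNR of rank $(1,1;1,1;1,0)$. Since $\Phi'$ has a positive lower bound, (2.2) applies with $\Delta=M^{-2}$. So five coefficients attain the rate $\beta$.

If $cc'=Ax+Bc$, the characteristics solve the linear equation $\partial_t^2X=AX+B\,\partial_tX$. Four coefficients then suffice by Thm. 3.1(b).

*Reduction to evasiveness.* If all ratios $X(t,y')/X(t,y)$ were constant in $t$, then $c(x)/x$ would be constant on $I$. Analyticity would give $c(0)=0$, a contradiction. So we may take $u_0$ from Prop. 4.5. Its count at the rate $\beta$ is at least four, and four coefficients can only succeed with $L=2$.

If the flow is $(k,\theta)$-evasive for some $\theta>0$, then two layers with $k+2$ coefficients cannot attain $\beta$. This follows from (4.4), with $\kappa=1/\beta$ for $p=1$ and $\kappa=1-\min\{\theta/k,\frac12\}$ for $p=2$. We must therefore prove evasiveness for $k=2$ when $cc'$ is not of the form $Ax+Bc$, and for every $k\ge2$ in (b).

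*A criterion.* Let $\nu$ be normalized Lebesgue measure on $[0.3,0.4]$, and write $\mathbf X(\mathbf t,y)=(X(t_i,y))_{i=0}^k$. Suppose that for each splitting there are analytic functions $f_1,\dots,f_R$ on $(0,1)^{k+1}$ such that:

1. for all $\mathbf s^0,\dots,\mathbf s^k$, some nontrivial linear combination of the $f_r$ vanishes at all the knot vectors in $(0,1)^{k+1}$;
2. for some $\mathbf t$, the functions $f_r(\mathbf X(\mathbf t,\cdot))$ are linearly independent on $[0.3,0.4]$.

By the second property, the analytic function $\mathcal D(\mathbf t,y_1,\dots,y_R)=\det[f_r(\mathbf X(\mathbf t,y_l))]_{l,r}$ is not identically zero. Suppose $\delta\le\frac1{16}$ and all the $y_l$ lie in the set in (E2). By the first property, the matrix maps a unit vector to one of length $O(\delta)$, so $|\mathcal D|\le C\delta$. The measure of that set is therefore at most
$$\Psi_\delta(\mathbf t)=\big(\nu^{\otimes R}\{|\mathcal D(\mathbf t,\cdot)|\le C\delta\}\big)^{1/R}.$$
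On a compact box, the $\delta$-sublevel set of a nonzero analytic function has measure $O(\delta^{\theta_0})$ for some $\theta_0>0$. This is a standard consequence of the Weierstrass preparation theorem. Jensen's inequality gives $\int\Psi_\delta\lesssim\delta^{\theta_0/R}$. Summing over the splittings proves evasiveness.

*The case $k=2$.* For the splitting $(1,2)$, the knot vectors lie in a plane through the origin. For the splitting $(2,1)$, their entrywise reciprocals do. So the first property holds for the three functions $\phi(x_0),\phi(x_1),\phi(x_2)$, with $\phi(x)=x$ or $\phi(x)=1/x$ respectively.

If the second property fails, the functions $\phi(X(t,\cdot))$, $t\in[0,T]$, span a space of dimension at most two. Differentiating at $t=0$ shows that $\phi$, $c\phi'$ and $c(c\phi')'$ are linearly dependent, and the relation extends by analyticity. For $\phi=x$ it relates $x$, $c$ and $cc'$. Since $x$ and $c$ are independent, this means $cc'=Ax+Bc$.

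For $\phi=1/x$, multiplication by $x^3$ gives a relation among $x^2$, $xc$ and $2c^2-xcc'$ on $[0,1]$. Only the last function is nonzero at $x=0$, so it does not occur in the relation. The other two are independent, so this case is impossible. This proves (a).

*The speed $e^{-x}$.* Here $X=\log(e^y+t)$, which is admissible for $T=\frac12$. Let the $f_r$ be the monomials of degree at most $D$. The first property is Lemma 5.1.

Take distinct $t_i$, and suppose $P(\log(z+t_0),\dots,\log(z+t_k))$ vanishes on an interval. Analytic continuation around $z=-t_i$ adds $2\pi\mathrm i$ to the $i$-th argument and leaves the others unchanged. So $P$ vanishes on a translate of $(2\pi\mathrm i\mathbb Z)^{k+1}$, which forces $P=0$. The second property holds, and (b) follows. ∎

## 6. Conclusion

In one dimension the LRNR coefficient count can be computed exactly, and it reflects the geometry of the characteristics. Three coefficients are enough to store snapshots. With two layers, each further coefficient buys one more order of contact between neurons and characteristics, and in the range of Thm. 5.3 no choice of coefficient dynamics does better in the worst case. In a stationary medium, a third layer can achieve what no number of two-layer coefficients can.

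We have not proved that (1.1) is sharp outside that range, in particular for $\beta=1$ and $n\ge4$ in $L^1$. For analytic speeds, we have not located the rate at which the count passes from four to five. Exact counts in higher spatial dimensions also remain open.

## Appendix A. A Lipschitz graph that avoids algebraic hypersurfaces

Distances are taken in the maximum norm. Let $\mathcal Z$ be the family of zero sets of nonzero real polynomials of degree at most $D$ on $\mathbb R^{k+1}$. We use Wongkew's theorem [15]: within a fixed ball, the $\delta$-neighborhood of any $Z\in\mathcal Z$ has volume $O_{k,D}(\delta)$.

**Lemma A.1.** *Let $I'$ be an open interval. There are functions $\gamma_1,\dots,\gamma_k$ with arbitrarily small sup norms and Lipschitz constants, and a probability measure $\nu$, all compactly supported in $I'$, such that $\Gamma(y)=(y,\gamma_1(y),\dots,\gamma_k(y))$ satisfies*
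$$\nu\{y:\operatorname{dist}(\Gamma(y),Z)\le\delta\}\lesssim_\theta\delta^\theta\qquad\text{for all }Z\in\mathcal Z,\ \delta>0,\ 0<\theta<1.\tag{A.1}$$

*Proof.* We first find, for each integer $b\ge2$, points $(i/b,\mathbf z_i)$, $0\le i<b$, with $\mathbf z_i\in[0,\frac12]^k$, such that every $Z\in\mathcal Z$ is within $1/b$ of at most $A\log b$ of them. Here $A$ depends only on $k$ and $D$.

Choose the $\mathbf z_i$ independently and uniformly in $\frac1{2b}\{0,\dots,b-1\}^k$. Of the $b^{k+1}$ possible points, only $O(b^k)$ lie within $1/b$ of a given $Z$, by Wongkew's theorem. The number of chosen points among them is a sum of independent indicators with mean at most a constant $C$. It is at least $m$ with probability at most $C^m/m!$. For large $A$ and $m=\lceil A\log b\rceil$, this is at most $b^{-A}$. As $Z$ varies, only $b^{O(1)}$ different subsets of the possible points arise, by (F1) and (F2) applied to the coefficients of the polynomial. A union bound gives the points.

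Now put $b_m=2^m$, $\ell_0=1$ and $\ell_m=\ell_{m-1}/(2b_m)$. A box of level $m$ will be a translate of $[0,\ell_m]\times[0,\ell_{m+1}]^k$. Start with one box of level zero. Inside each box of level $m-1$, place $b_m$ boxes of level $m$. When the parent is rescaled to the unit cube, their lower corners are the points above with $b=b_m$.

Two children of one parent are at least $\ell_m$ apart in the first coordinate. Their other coordinates differ by at most $\ell_m$. The limit set is therefore the graph of a 1-Lipschitz map on a compact subset of $[0,1]$. Let $\nu$ give equal mass to the boxes of each level.

Suppose $\ell_{m+2}<\delta\le\ell_{m+1}$, and consider a box of level $j\le m$ within distance $\delta$ of $Z$. Rescaling its parent preserves $\mathcal Z$ and stretches distances by at most $1/\ell_j$. The rescaled box has diameter $1/(2b_j)$, and it is within $\delta/\ell_j\le1/(2b_j)$ of the image of $Z$. Its corner is thus within $1/b_j$ of that image. So each parent has at most $A\log b_j\le Aj$ such children, and the $\delta$-neighborhood of $Z$ has mass at most
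$$\prod_{j=1}^m\frac{Aj}{2^j}=2^{-m^2/2+O(m\log m)}.$$
Since $\delta=2^{-m^2/2+O(m)}$, this is $\delta^{1-o(1)}$, which gives (A.1).

Finally, map $[0,1]$ affinely into $I'$. Extend the Lipschitz map so that it has compact support in $I'$, and multiply it by a small positive constant. On the limit set this is an invertible affine change of coordinates, which affects only the constants in (A.1). ∎

## References

[1] W. Cho, K. Lee, N. Park, D. Rim, G. Welper, *Learning low rank neural representations of hyperbolic wave dynamics from data*, arXiv:2510.25123.

[2] D. Rim, G. Welper, *A low rank neural representation of entropy solutions*, arXiv:2406.05694.

[3] S. Dhar, D. Rim, X. Yuan, *Multi-layer displacement: interpolating moving fronts from few snapshots with low-rank neural representations*, arXiv:2611.38521.

[4] D. Rim, L. Venturi, J. Bruna, B. Peherstorfer, *Depth separation for reduced deep networks in nonlinear model reduction*, arXiv:2007.13977.

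[5] S. Zhang, *Sharp approximation rates for neural networks with affine latent parameterizations*, arXiv:2608.31157.

[6] F. Laakmann, P. Petersen, *Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs*, Adv. Comput. Math. 47 (2021).

[7] V. Maiorov, A. Pinkus, *Lower bounds for approximation by MLP neural networks*, Neurocomputing 25 (1999).

[8] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968).

[9] P. W. Goldberg, M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning 18 (1995).

[10] P. L. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).

[11] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks 94 (2017).

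[12] T. Orponen, *On the tube-occupancy of sets in $\mathbb R^d$*, arXiv:1311.7340.

[13] C. Chen, *Distribution of random Cantor sets on tubes*, Ark. Mat. 54 (2016).

[14] P. Shmerkin, V. Suomala, *Sets which are not tube null and intersection properties of random measures*, J. London Math. Soc. 91 (2015).

[15] R. Wongkew, *Volumes of tubular neighbourhoods of real algebraic varieties*, Pacific J. Math. 159 (1993).

[16] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[17] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 3rd ed., Springer, 2010.
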